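# Uncoupled Thompson Sampling for Bandit Learning in General Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-sided matching market with unknown preferences, players must learn which arms they like while competing for them. Kong, Yin and Li gave the first Thompson sampling (TS) algorithm for this problem. It requires every player to see the whole matching and to know the arms' rankings, and its stable regret bound is $\log^2T/\Delta^2$ times a factor exponential in the number $N$ of players. Later algorithms have polynomial bounds, but they rely on a common schedule and on signalling. We show that none of these resources is needed. In our TS-type algorithm a player sees only its own acceptances and rewards, does not know $N$, and runs on a private clock that may start late and drift. In every market with strict preferences and $K$ arms, the leading term of its player-pessimal stable regret is $O(N\log T/\Delta^2+K\log T/\Delta)$, an order that even a central planner cannot improve. When the stable matching is unique and rewards are Bernoulli, every potential blocking pair is explored at most $1+\varepsilon$ times as often as is asymptotically necessary. The algorithm also recovers by itself after players arrive or leave.

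## 1 Introduction

Two-sided matching markets describe hiring, school admission and many online platforms. Their standard solution concept is stability: no two participants should prefer each other to their partners [Gale and Shapley, 1962]. Participants often have to discover their preferences by being matched repeatedly. Each of them then faces a multi-armed bandit problem in which the other side of the market supplies the arms.

Thompson sampling (TS) is a natural rule for such a participant. It draws a value for each arm from a posterior distribution and plays the largest [Thompson, 1933]. For a single player with Bernoulli rewards, it tries each inferior arm asymptotically no more often than necessary [Lai and Robbins, 1985; Kaufmann et al., 2012; Agrawal and Goyal, 2013].

Kong et al. [2022] brought TS to matching markets. Their algorithm CA-TS, which builds on CA-UCB [Liu et al., 2021], has player-pessimal stable regret
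$$
O\!\left(\frac{N^5K^2\log^2T}{\rho^{N^4}\Delta^2}\right).
$$
Here $N$ and $K$ count players and arms, $T$ is the horizon, $\Delta$ is the smallest preference gap, and $\rho=\lambda^{N-1}(1-\lambda)$ for a delay parameter $\lambda$. CA-TS follows no joint schedule, but each player must observe all matches and know how every arm ranks the players. Later algorithms remove the exponential factor and one logarithm. To do so, they have the players start together, explore in agreed slots and pass signals through their pulls.

A player with none of these resources cannot tell whether it was rejected because of a lasting rival or a passing experiment. It is not told when a better arm becomes free. Even with known preferences, uncoordinated best responses can take exponential time to reach a stable matching [Ackermann et al., 2011].

In this work we give an algorithm, Patient-TS, that overcomes these three obstacles. It is *uncoupled*, meaning that each player acts on its own feedback only. We prove the following.

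- In every market, the leading term of the stable regret is $O(N\log T/\Delta^2+K\log T/\Delta)$, and the remaining terms are polynomial in $K$ and $1/\Delta$ (Theorem 1).
- With a unique stable matching and Bernoulli rewards, every potential blocking pair is explored within a factor $1+\varepsilon$ of the lower bound that applies to a central planner (Theorem 2).
- Arbitrary arrivals and departures before a round $t_0$ add only $O(t_0^{1+\varepsilon})$ to the bound. No exponent below one is possible (Proposition 1).

To our knowledge, this is the first logarithmic regret bound for general markets that uses neither observation of other players nor a common schedule.

**Related Work.** Das and Kamenica [2005] posed the bandit problem in matching markets, and Liu et al. [2020] proved the first regret bounds. Sankararaman et al. [2021] proved a lower bound of order $\max\{N\log T/\Delta^2,K\log T/\Delta\}$. Wang and Li [2024] matched it when all arms share one ranking. For that case, Xu et al. [2026] study the exact regret constants available to a central planner.

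Coordinated algorithms for general markets were given by Basu et al. [2021], Zhang et al. [2022], Kong and Li [2023] and Kong et al. [2024]. Basu [2025] treats uncertainty on both sides using shared flags and a refined gap. Table 1 lists the closest bounds.

| Work | Markets | Needed beyond own feedback | Leading term |
|---|---|---|---|
| Liu et al. [2021]; Kong et al. [2022] | all | public matching, arms' rankings | $N^5K^2\log^2T/(\rho^{N^4}\Delta^2)$ |
| Zhang et al. [2022]†; Kong and Li [2023]† | all | common schedule, signalling | $K\log T/\Delta^2$ |
| Kong et al. [2024]† | all | common schedule, signalling | $(N^2/\Delta^2+K/\Delta)\log T$ |
| Maheshwari et al. [2022] | $\alpha$-reducible | nothing | $C_\alpha NK\log T/\Delta^2$ |
| Theorem 1 | all | nothing | $(N/\Delta^2+K/\Delta)\log T$ |

*Table 1: Stable regret bounds. A dagger marks a bound that also holds against the player-optimal matching. The factor $C_\alpha$ depends on the market.*

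The work closest to ours is that of Maheshwari et al. [2022]. Their UCB and TS algorithms need no communication or coordination. Their guarantee is restricted to $\alpha$-reducible markets, in which every submarket contains a player and an arm that rank each other first. Etesami and Srikant [2025] obtain logarithmic regret in hierarchical markets. For general markets, they and Shah et al. [2024] prove convergence results for uncoupled rules, but not logarithmic regret. Decentralized stable matching in dynamic markets is also studied by Chen et al. [2026].

Several of our ingredients come from earlier work. Roth and Vande Vate [1990] showed that satisfying blocking pairs can lead from any matching to a stable one. Ackermann et al. [2011] found a short best-response path on which matched players move first and unmatched players second. Laveau et al. [2017] made this self-stabilizing using communication. Our convergence argument uses the same two stages. Keeping a baseline action and experimenting rarely is standard in payoff-based learning [Foster and Young, 2006; Marden et al., 2009]. That extra exploration lightens the tail of the regret was shown by Fan and Glynn [2021].

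## 2 Setting

The market has players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K\ge2$. Player $p_i$ has an unknown value $\mu_{i,j}\in[0,1]$ for arm $a_j$. Preferences are strict: the values of each player are distinct, and each arm has a strict ranking of the players.

In round $t$, player $p_i$ pulls one arm $A_i(t)$. Each arm accepts its favorite among the players who pull it. A player accepted by $a_j$ receives a reward $X_{i,j}(t)\in[0,1]$, drawn independently from a fixed distribution with mean $\mu_{i,j}$. A rejected player receives $0$.

This is the market of Kong et al. [2022]. We weaken their assumptions in three ways.

1. **Private feedback.** A player knows only its own list of the $K$ arms, in an arbitrary order. It observes whether it was accepted, and its reward. It does not know $N$, $T$, $\Delta$ or the arms' rankings, and it shares no randomness with others.
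2. **Private clocks.** Player $p_i$ joins in some round $s_i\le t_0$, where $t_0\ge1$ is unknown. It reads time from a clock $c_i:[s_i,\infty)\to[3,\infty)$ with $c_i(s_i)=3$ and
$$
(t'-t)/2\le c_i(t')-c_i(t)\le2(t'-t)\qquad\text{for } t'\ge t .
$$
Entry times and clocks are fixed in advance and otherwise arbitrary.
3. **Arbitrary past.** Before round $t_0$, acceptances may follow any rule that does not depend on future rewards or future random draws. This covers other players who later leave, and arms that change their rankings.

The original setting has $t_0=1$ and $c_i(t)=t+2$, so our upper bounds apply to it.

A matching is an injective map $m:[N]\to[K]$. It is *stable* if no player prefers to its partner an arm that is unmatched or that prefers this player to its own partner. Let $M^*$ be the set of stable matchings, and let $m_i$ be the worst partner of $p_i$ in $M^*$. The player-pessimal stable regret is
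$$
R_i(T)=\mathbb E\left[\sum_{t=t_0}^T\big(\mu_{i,m_i}-X_{i,A_i(t)}(t)\big)\right].
$$

**Motivating example.** An employer on a freelancing platform learns whether its own offer was taken and how well the job was done. It usually does not see competing offers or know how workers rank employers. Employers also join and leave on their own dates. They can neither build the plausible sets of CA-TS nor agree on an exploration timetable.

## 3 Algorithm

Every player runs its own copy of Algorithm 1, so we drop the player index.

> **Algorithm 1: Patient-TS**
>
> 1. Input: $K$ arms and $\varepsilon\in(0,1]$. Set $v=3(1+\varepsilon/2)$, $L=1000K^3$ and $\Gamma=10^6K^5/\varepsilon$.
> 2. Choose any arm as the *anchor* $h$. Set $n_j=w_j=0$ for all $j$.
> 3. **For** each *phase*, that is, each maximal run of rounds in which $k=\lfloor\Gamma\log\log c(t)\rfloor$ is constant:
> 4. &emsp;Reset the *plausible set* to $S=[K]$.
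> 5. &emsp;**For** each round $t$ of the phase:
> 6. &emsp;&emsp;Draw $D(t)\sim\mathrm{Bernoulli}(c(t)^{-2/3})$.
> 7. &emsp;&emsp;If $D(t)=1$ and $S\ne\emptyset$, make a *trial*: independently draw $\theta_j\sim\mathrm{Beta}\big(1+\frac{w_j}v,1+\frac{n_j-w_j}v\big)$ for $j\in S$, and pull $\arg\max_{j\in S}\theta_j$. Otherwise pull $h$.
> 8. &emsp;&emsp;If an arm has now rejected five trials in this phase, remove it from $S$.
> 9. &emsp;&emsp;If accepted by arm $j$ with reward $X$, draw $Y\sim\mathrm{Bernoulli}(X)$, add $1$ to $n_j$ and add $Y$ to $w_j$.
> 10. &emsp;Let the *leader* $\ell\in[K]$ be an arm that accepted the most trials in this phase.
> 11. &emsp;If $h\in S$, or if $S\neq\emptyset$ and $L$ divides $k$, set $h=\ell$.

The player notices that a phase has ended when it reads its clock in the next round. It executes lines 10 and 11 before acting in that round.

As in CA-TS, posterior samples are compared within a plausible set. Here that set is learned from rejections (line 8). Rejections are informative because players almost always pull their anchors. Trials are so rare that two players seldom make one in the same round, so five rejections indicate a preferred rival anchored at the arm.

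A player makes only about $T^{1/3}$ trials in $T$ rounds. Ordinary TS would collect the evidence appropriate to that shorter horizon, which is a third of what is needed. Dividing the counts by $v$, slightly more than $3$, restores the right amount (line 7).

The algorithm is named after line 11. A player whose anchor remains plausible may move to a better arm after any phase. A player who has found its anchor unavailable keeps pulling it until a *retreat phase*, one whose index is divisible by $L$. Moves upward are therefore much faster than moves downward. This produces the two stages of Ackermann et al. [2011], although no player knows which stage is under way.

Finally, the plausible set is reset in every phase (line 4), so an arm that becomes free is noticed. Each reset costs at most $5K$ rejected trials, and there are only $O(\Gamma\log\log T)$ phases.

## 4 Theoretical Results

Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$.

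**Definition 1 (Gaps).** Let $\Delta_{i,\max}=\mu_{i,m_i}$, $\Delta_{i,j,j'}=|\mu_{i,j}-\mu_{i,j'}|$ and $\Delta=\min_{i,\,j\ne j'}\Delta_{i,j,j'}$.

For $m\in M^*$, let $S_i(m)$ be the set of arms $j\ne m(i)$ that are unmatched in $m$ or prefer $p_i$ to their partner. By stability, $p_i$ values these arms below $m(i)$. Let $\Delta_*\ge\Delta$ be the smallest $\Delta_{i,j,m(i)}$ over all $m\in M^*$, $i\in[N]$ and $j\in S_i(m)$, with $\Delta_*=\infty$ if there is none.

For $0<\delta\le\Delta/3$ and $\mu_{i,j}<\mu_{i,j'}$, put $d_{i,j,j'}=\mathrm{kl}(\mu_{i,j}+\delta,\mu_{i,j'}-\delta)$. Define
$$
H_i(\delta)=\max_{m\in M^*}\left\{\sum_{j\in S_i(m)}\frac{\Delta_{i,j,m(i)}}{d_{i,j,m(i)}}+\sum_{i':\,m(i)\in S_{i'}(m)}\frac{\Delta_{i,\max}}{d_{i',m(i),m(i')}}\right\}.
$$

The first sum is the cost of $p_i$'s own exploration. The second is the cost of being displaced by others who explore its arm.

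**Theorem 1.** *Suppose every player follows Algorithm 1. There is a universal constant $C$ such that, for all $\delta\in(0,\Delta/3]$, all $T\ge t_0$ and every player $p_i$,*
$$
R_i(T)\le(1+\varepsilon)H_i(\delta)\log T+\frac{CK^6}{\varepsilon}\log\log(3T)+4t_0^{1+\varepsilon}+\Big(\frac K{\varepsilon\delta}\Big)^{C/\varepsilon}.\tag{1}
$$
*The leading coefficient satisfies*
$$
H_i(\Delta/4)\le\frac{2(N-1)\Delta_{i,\max}}{\Delta_*^2}+\frac{2(K-1)}{\Delta_*}.\tag{2}
$$
*Moreover, almost surely the anchors form a fixed stable matching from some round on. The expectation of that round is at most the sum of the last two terms of (1).*

Appendix A sketches the proof and establishes its combinatorial part. Appendix B completes it.

The next two results concern sharpness and are proved in Appendix C. Let $N_{i,j}(T)$ be the number of rounds up to $T$ in which $a_j$ accepts $p_i$. Fix the arms' rankings. Call an algorithm *consistent* if, in every Bernoulli market with these rankings, its expected number of unstable rounds is $o(T^b)$ for all $b>0$.

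**Theorem 2.** *Suppose the rewards are Bernoulli with means in $(0,1)$ and the stable matching $m$ is unique. Under Algorithm 1, for all $i$ and $j\in S_i(m)$,*
$$
\limsup_{T\to\infty}\frac{\mathbb E[N_{i,j}(T)]}{\log T}\le\frac{1+\varepsilon}{\mathrm{kl}(\mu_{i,j},\mu_{i,m(i)})},
$$
*and $p_i$ pulls each arm outside $S_i(m)\cup\{m(i)\}$ only $O(\log\log T)$ times in expectation. Conversely, for $j\in S_i(m)$, every consistent algorithm, even a centralized one with $t_0=1$, satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb E[N_{i,j}(T)]}{\log T}\ge\frac1{\mathrm{kl}(\mu_{i,j},\mu_{i,m(i)})}.
$$

The converse is the argument of Lai and Robbins [1985]. Versions for matching markets appear in Sankararaman et al. [2021], Basu [2025] and Xu et al. [2026]. The new part is that uncoupled players attain it, up to $1+\varepsilon$, for all pairs at once.

**Proposition 1.** *Let $N=K=2$, let $\mu_{i,1}=3/4$ and $\mu_{i,2}=1/4$ for both players, and let both arms prefer $p_2$. Suppose both players start in round $1$ and use only their own feedback. Let $g\le T/2$ be the expected number of unstable rounds among the first $T$. Then there is a $t_0\le T$ such that, if $p_2$ leaves just before round $t_0$,*
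$$
R_1(T)\ge\frac{T}{16(g+1)}.
$$

Thus, if an uncoupled algorithm has $O(\log T)$ unstable rounds in a fixed market, the term $t_0^{1+\varepsilon}$ in (1) cannot be replaced for it by $O(t_0^\gamma)$ with $\gamma<1$.

### 4.1 Discussions

**Hardness.** The analysis of CA-TS waits for one particular sequence of up to $N^4$ moves, which gives the factor $\rho^{-N^4}$. It also charges a recovery window of length proportional to $\log T$ to every mistaken sample, which gives the second logarithm. In Patient-TS, a mistaken sample costs one round and leaves the anchors in place. Once the decisions in line 11 are reliable, the anchors converge within $O(K^5)$ phases, however the players' phases interleave.

Two difficulties remain. First, decisions use stale information, because others may move during a player's phase. Lemma 1 shows that after one quiet interval, an arm that is unavailable to a player stays unavailable, so stale rejections remain valid. Second, recovery from a wrong decision in round $t$ can last until round $t^{1+\eta}$, for a small $\eta$ proportional to $\varepsilon$. Lemma 2 shows that such a decision has probability at most $t^{-1-2\eta}$, so the total expected cost is finite.

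**Regret bound.** Take $\varepsilon=1$, $\delta=\Delta/4$ and $t_0=1$. Theorem 1 then reads
$$
R_i(T)=O\!\left(\frac{N\log T}{\Delta_*^2}+\frac{K\log T}{\Delta_*}+K^6\log\log(3T)\right)+\mathrm{poly}(K,1/\Delta).
$$
Compared with CA-TS, the leading term is smaller by a logarithm and by the exponential factor, and the players are told less. Its order matches the lower bound of Sankararaman et al. [2021], whose construction is recalled in Appendix C.

The additive polynomial has a large degree, and we have not optimized the constants in Algorithm 1. The bound is therefore an improvement for long horizons, and we make no claim about practical performance. We also do not claim that $H_i$ is the best regret constant in each market. A planner can send a displaced player elsewhere while its arm is being explored [Xu et al., 2026].

**Player-pessimal stable regret.** Our benchmark is that of Kong et al. [2022]. Patient-TS settles on some stable matching, which need not be the players' favorite. The coordinated algorithms marked in Table 1 do reach the favorite one. When the stable matching is unique, as in every $\alpha$-reducible market, the two benchmarks coincide and Theorem 1 also bounds the player-optimal regret.

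## 5 Conclusion

Players who run TS on their own feedback and their own clocks can learn a stable matching in any market with strict preferences, with regret of the optimal leading order. The main devices are rare trials from a tempered posterior and a rule that makes displaced players wait.

Two questions remain open. One is whether the additive polynomial can be made small. The other is whether the polynomial dependence on $t_0$ can be avoided when players arrive but never leave, a case that Proposition 1 does not cover.

## A Proof Sketch of Theorem 1

This section fixes notation, proves the convergence lemma in full, and outlines the rest of the argument.

Fix $\delta\in(0,\Delta/3]$ and set
$$
\eta=\frac\varepsilon{10},\qquad t_1=\max\Big\{3t_0,\Big\lceil\big(K/(\varepsilon\delta)\big)^{C_1/\varepsilon}\Big\rceil\Big\},\qquad n_0(t)=\Big\lceil\frac{54\log t}{\delta^2}\Big\rceil ,
$$
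where $C_1$ is a sufficiently large universal constant. Note that $v=3(1+5\eta)\le4.5$ and $K/(\varepsilon\delta)\ge6$.

Phase $k$ of $p_i$ consists of the rounds in the real interval $\{t:\lfloor\Gamma\log\log c_i(t)\rfloor=k\}$. These intervals are deterministic. The *span* of a time interval is the increase of $u(t)=\Gamma\log\log t$ over it. By Lemma 4, a phase whose first round is at least $t_1$ has span between $1/10$ and $10$.

A phase of $p_i$ with first round $t\ge t_1$ is *good* if the following hold.

- **(G1)** In at most four rounds of the phase, $D_i=1$ and $D_{i'}=1$ for some $i'\ne i$.
- **(G2)** Every sample $\theta_{i,j}$ drawn in the phase while $n_{i,j}\ge n_0(t)$ satisfies $|\theta_{i,j}-\mu_{i,j}|<\delta$.
- **(G3)** If the final plausible set is nonempty, then the leader accepted at least $2n_0(t)$ trials and is at least as good for $p_i$ as every arm in that set.

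In a given round, an arm is *closed* to $p_i$ if it is the anchor of a player whom it prefers to $p_i$. Otherwise it is *open* to $p_i$. A player is *held* if its anchor is open to it.

When all other players pull their anchors, $p_i$ is accepted exactly by the arms open to it. By (G1), any five trials of a good phase include such a round. A good phase therefore has two further properties.

- **(F1)** An arm that is open throughout the phase is never removed from the plausible set.
- **(F2)** If the final plausible set is nonempty, then the leader was open in some round of the phase and is at least as good as every arm in that set.

**Lemma 1.** *Let $\tau\ge t_1$, and suppose every phase whose first round is at least $\tau$ is good. Then there are $m\in M^*$ and a round $\sigma\le\tau^{1+\eta}$ such that, in every round from $\sigma$ on and for every $i$:*

- *the anchor of $p_i$ is $m(i)$;*
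- *the current and previous phases of $p_i$ are good, and $m(i)$ was the leader of the previous one.*

*Proof.* We date a change of anchor by the last round of the phase that produces it. Starting from the time at which $u=u(\tau)+10$, cut time into *blocks* of span $30$. By Lemma 4, every phase that meets a block starts no earlier than $\tau$, so it is good. Every block contains a complete phase of each player.

*Step 1: some block has no change of anchor.* The first $3K^3$ blocks have total span $90K^3$. Two retreat phases of one player are separated by a span of at least $(L-1)/10>90K^3$. So each player has at most one retreat phase that meets these blocks, and that phase meets at most two adjacent blocks.

The blocks that meet no retreat phase thus form at most $N+1$ runs. One run contains at least $(3K^3-2K)/(K+1)\ge K^2$ blocks. Within it, a player changes its anchor only if the anchor is in its final plausible set. By (F2), each change is a strict improvement, so the run contains at most $N(K-1)<K^2$ changes. Hence some block $Q$ contains none. Let $t_Q$ be its first round.

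*Step 2: from $t_Q$ on, no held player changes its anchor, and closed arms stay closed.* Among the players anchored at an arm, the arm's favorite is held. So if no held player moves at the end of round $t$, every arm closed to a player in round $t$ is closed to it in round $t+1$. It therefore suffices to prove the first assertion.

Suppose it first fails in round $t$, when a held player $p_i$ ends a phase $I$ by moving from $h$ to $\ell$. This round lies after $Q$. Since $Q$ contains a complete phase of $p_i$, the phase $I^-$ preceding $I$ starts no earlier than $t_Q$. By the choice of $t$, the sets of open arms only shrink during $[t_Q,t]$.

The arm $h$ is open in round $t$, so it is open throughout $I^-$ and $I$. By (F1) and (F2) for $I$, we have $\mu_{i,\ell}>\mu_{i,h}$, and $\ell$ is open in some round of $I$. Hence $\ell$ is open throughout $I^-$.

We claim that $h$ was the leader of $I^-$. This is clear if the condition in line 11 held at the end of $I^-$. If it failed, then $h$ was already the anchor in $I^-$. But then (F1) puts $h$ in the final plausible set, so the condition held after all.

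Now (F1) and (F2) for $I^-$ give $\mu_{i,h}\ge\mu_{i,\ell}$, a contradiction.

*Step 3: the anchors become stable.* Cut the time after $Q$ into *windows* of span $10(L+2)$. Each window contains $L+1$ consecutive complete phases of every player. In particular it contains a complete retreat phase and the phase after it.

At most $N-1$ arms are closed to a player at any time. By Step 2, an arm becomes closed to a player at most $N(N-1)<K^2$ times in total after $t_Q$. So in one of the first $K^2$ windows, every player's set of open arms is constant. These sets are nonempty because $N\le K$.

By (F1) and (F2), each player ends its retreat phase in that window by anchoring at its best open arm. It is then held for the rest of the window, so by Step 2 it does not move. Let $\sigma$ be the last round of the window. In round $\sigma$ all players are held, so their anchors form a matching $m$. No player has a better open arm, so $m$ is stable. By Step 2 and induction, nobody moves again.

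In every phase after that retreat phase, the anchor is open throughout. The condition in line 11 therefore holds, and the leader must be $m(i)$.

Finally,
$$
u(\sigma)-u(\tau)\le10+90K^3+10K^2(L+2)\le11000K^5 .
$$
Hence $\log\sigma\le e^{0.011\varepsilon}\log\tau\le(1+\eta)\log\tau$. ∎

The rest of the proof has two parts. Lemma 2 shows that late phases are good with high enough probability for $\sigma$ to have finite mean. After $\sigma$, each player faces a single-player bandit problem on the arms $S_i(m)\cup\{m(i)\}$, and Lemma 3 counts its mistakes.

## B Proof of Theorem 1

For each pair $(i,j)$, draw in advance the sequence of rewards $X$ and binary outcomes $Y$ used in line 9. We call these sequences the *reward table*. The binary outcomes are i.i.d. $\mathrm{Bernoulli}(\mu_{i,j})$, and $\hat\mu_{i,j,n}$ denotes the mean of the first $n$. The table is independent of the coins $D_i(t)$ and of the randomness used to draw posterior samples.

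**Rounds before $\sigma$.** Let $\tau$ be the first round at or after $t_1$ such that every phase whose first round is at least $\tau$ is good. Either $\tau=t_1$, or a phase that is not good starts in round $\tau-1$.

By Lemma 2, a phase with first round $t$ fails to be good with probability at most $t^{-1-2\eta}$. By Lemma 4, at most $2N\Gamma$ phases start in each interval $[2^rt_1,2^{r+1}t_1)$. The Borel–Cantelli lemma shows that $\tau$ is almost surely finite, and
$$
\mathbb E[\tau^{1+\eta}]\le t_1^{1+\eta}+\sum_{\text{phases}}(t+1)^{1+\eta}\,t^{-1-2\eta}\le t_1^{1+\eta}+4N\Gamma\sum_{r\ge0}2^{-r\eta}.
$$
Take $m$ and $\sigma$ from Lemma 1. The last term is $O(N\Gamma/\eta)$, so for a universal constant $C_2$,
$$
\mathbb E[\sigma]\le4t_0^{1+\varepsilon}+\big(K/(\varepsilon\delta)\big)^{C_2/\varepsilon}.\tag{3}
$$
This proves the last assertion of the theorem.

**Rounds from $\sigma$ on.** For $\mu_{i,j}<\mu_{i,j'}$, let $Z_{i,j,j'}$ count the trials of $p_i$ in rounds $t_1,\dots,T$ in which $a_j$ accepts $p_i$ and $\theta_{i,j}>\mu_{i,j'}-\delta$.

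Consider a round at or after $\sigma$. Let $t$ and $t^-$ be the first rounds of the current and previous phases of $p_i$. By (F1), $m(i)$ is in the plausible set. It was the leader of the previous phase, so (G3) and Lemma 4 give
$$
n_{i,m(i)}\ge2n_0(t^-)\ge n_0(t).
$$
By (G2), any trial in this round has $\theta_{i,m(i)}>\mu_{i,m(i)}-\delta$. Therefore
$$
\#\{t\in[\sigma,T]:a_j\text{ accepts }p_i\}\le Z_{i,j,m(i)}\qquad\text{for all } j\in S_i(m).\tag{4}
$$

In $R_i(T)$ we may replace each reward by its conditional mean. A round in which $m(i)$ accepts $p_i$ then costs at most $0$. Every other round from $\sigma$ on is of one of four types.

1. *$p_i$ is rejected by an arm other than $m(i)$.* This is a rejected trial, and there are at most $5K$ per phase.
2. *$p_i$ is accepted by a closed arm.* That arm's partner must also be making a trial. By (G1), this happens at most four times per phase.
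3. *$p_i$ is accepted by an arm $j\in S_i(m)$.* The round costs at most $\Delta_{i,j,m(i)}$ and is counted in (4).
4. *$p_i$ is rejected by $m(i)$.* The round costs $\Delta_{i,\max}$. The arm accepts a player $p_{i'}$ whom it prefers to $p_i$. Then $m(i)\in S_{i'}(m)$, and the round is counted in (4) for $p_{i'}$.

Each round costs at most $1$, and $p_i$ has at most $\Gamma\log\log(3T)+1$ phases up to round $T$. Lemma 3 bounds each $Z_{i,j,j'}$ on every sample path, so it applies even though $m$ is random. Adding the remainders of all at most $K^3$ triples gives
$$
R_i(T)\le\mathbb E[\sigma]+(5K+4)\big(\Gamma\log\log(3T)+1\big)+(1+\varepsilon)H_i(\delta)\log T+\frac{100K^3}{\varepsilon\delta^2}.
$$
Together with (3), this proves (1).

For $\delta=\Delta/4$, Pinsker's inequality gives $d_{i,j,j'}\ge2(\Delta_{i,j,j'}-\Delta/2)^2\ge\Delta_{i,j,j'}^2/2$. This proves (2). ∎

**Lemma 2.** *A phase with first round $t\ge t_1$ is good with probability at least $1-t^{-1-2\eta}$.*

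*Proof.* We drop the player index and write $n_0=n_0(t)$. By Lemma 4, the phase ends before round $t^{1.01}$, and every clock reads at least $t/4$ during it.

**Property (G1).** The coins are independent and have deterministic biases. In each round, the player's coin and some other coin both equal $1$ with probability at most $N(t/4)^{-4/3}$. A union bound over sets of five rounds shows that (G1) fails with probability at most
$$
\big(t^{1.01}N(t/4)^{-4/3}\big)^5\le(7K)^5t^{-1.6}.
$$

**Property (G2).** Every count $n$ in the phase satisfies $n+1\le t^{1.01}$. By Lemma 6, except with probability $2Kt^{1.01-27}$, we have $|\hat\mu_{j,n}-\mu_j|\le\delta/2$ for all $j$ and all $n_0\le n\le t^{1.01}$.

By Lemma 5 and Pinsker's inequality, a sample drawn with count $n\ge n_0$ is at distance at least $\delta/2$ from $\hat\mu_{j,n}$ with conditional probability at most
$$
(n+1)e^{-n\delta^2/(2v)}\le t^{1.01-6}.
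$$
At most $Kt^{1.01}$ samples are drawn. So (G2) fails with probability at most $Kt^{-3}$.

**Property (G3).** We first bound the leader's count from below. The first $\lceil t/(2\Gamma)\rceil$ rounds from $t$ belong to the phase. The clock is at most $6t$ in them, so their coins have total mean at least $t^{1/3}/(8\Gamma)$. By Lemma 6, at least $t^{1/3}/(16\Gamma)$ of the coins equal $1$, except with probability $\exp(-t^{1/3}/(64\Gamma))$.

If the final plausible set is nonempty, each of these coins gives a trial, and at most $5K$ trials are rejected. The leader then accepts at least
$$
M=\frac{t^{1/3}}{16K\Gamma}-5
$$
trials.

We next bound the counts of inferior arms, adapting the comparison argument of Agrawal and Goyal [2013]. Let $E$ be the event that
$$
n\,\mathrm{kl}(\hat\mu_{j,n},\mu_j)\le(1+3\eta)\log t
$$
for all $j$ and all $1\le n<n_0$ with $\hat\mu_{j,n}<\mu_j$. By Lemma 6, $\mathbb P(E^c)\le Kn_0t^{-1-3\eta}$.

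Condition on a reward table in $E$. We have $(1+3\eta)/v\le(1-\eta)/3$. So by Lemma 5, a sample of arm $j$ drawn with count below $n_0$ exceeds $\mu_j-\delta$ with conditional probability at least
$$
q=\frac\delta4\,t^{-(1-\eta)/3}.
$$
This also holds for count $0$, when the sample is uniform.

Fix arms $j,j'$ with $\mu_j<\mu_{j'}$. In each trial, reveal $\theta_{j'}$ last. Call the trial *critical* if

- $j$ and $j'$ are both in $S$,
- $n_j\ge n_0>n_{j'}$, and
- $j$ has the largest sample in $S\setminus\{j'\}$.

This is decided before $\theta_{j'}$ is revealed. Call a critical trial *lucky* if $\theta_{j'}>\mu_{j'}-\delta$. Given everything revealed earlier, a critical trial is lucky with probability at least $q$.

Let $G=\lceil2\log t/q\rceil$. For each $r=0,\dots,n_0+5$, consider the event that the $r$-th lucky critical trial is followed by $G$ unlucky critical trials in a row, where $r=0$ refers to the start of the phase. It has probability at most $(1-q)^G\le t^{-2}$. We exclude these events for all $r$ and all pairs $j,j'$, at a total cost of $K^2(n_0+6)t^{-2}$.

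Now assume (G2). In a lucky critical trial,
$$
\theta_{j'}>\mu_{j'}-\delta>\mu_j+\delta>\theta_j ,
$$
so $j'$ is pulled. That pull either raises $n_{j'}$ from a value below $n_0$, or is one of at most five rejections. Hence there are at most $n_0+5$ lucky critical trials, and at most $(n_0+6)G$ unlucky ones.

Suppose $j'$ is in the final plausible set, and consider a trial accepted by $j$. At most $n_0$ such trials have $n_j<n_0$. If $n_j\ge n_0$, then (G2) forces $n_{j'}<n_0$, so the trial is critical and unlucky. Thus $j$ accepts at most
$$
B=n_0+(n_0+6)G=O\big(\delta^{-3}t^{(1-\eta)/3}\log^2t\big)
$$
trials.

We have $\log^2t\le(12/\eta)^2t^{\eta/6}$. So $M>B$ as soon as $t^{\eta/6}$ exceeds a universal multiple of $K^6\varepsilon^{-3}\delta^{-3}$, which holds for $t\ge t_1$ when $C_1$ is large. Then $j$ is not the leader. Since also $B\ge2n_0$, property (G3) follows.

**Total.** The failure probability is at most
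$$
(7K)^5t^{-1.6}+Kt^{-3}+e^{-t^{1/3}/(64\Gamma)}+Kn_0t^{-1-3\eta}+K^2(n_0+6)t^{-2}.
$$
Because $\eta\le0.1$ and $t^\eta\ge(K/(\varepsilon\delta))^{C_1/10}$, this is at most $t^{-1-2\eta}$ when $C_1$ is large. ∎

**Lemma 3.** *For $\mu_{i,j}<\mu_{i,j'}$, there is a random variable $Z'\ge0$ with $\mathbb E[Z']\le100/(\varepsilon\delta^2)$ such that*
$$
Z_{i,j,j'}\le\frac{(1+\varepsilon)\log T}{d_{i,j,j'}}+Z'.
$$

*Proof.* We may assume $T\ge t_1$. Write $d=d_{i,j,j'}$, so that $d\ge2\delta^2$, and let $n_1=(1+\varepsilon)\log T/d$. Each counted trial increases $n_{i,j}$, so the counted trials have distinct values $n$ of this count.

At most $n_1+1$ of them have $n<n_1$. The expected number with $n\ge n_1$ and $\hat\mu_{i,j,n}>\mu_{i,j}+\delta$ is at most $\sum_{n\ge1}e^{-2n\delta^2}\le1/(2\delta^2)$.

It remains to consider trials with $n\ge n_1$ and $\hat\mu_{i,j,n}\le\mu_{i,j}+\delta$. We have
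$$
\frac1v-\frac1{3(1+\varepsilon)}=\frac{5\eta}{3(1+5\eta)(1+10\eta)}\ge\frac\eta2 .
$$
By Lemma 5, such a trial has $\theta_{i,j}>\mu_{i,j'}-\delta$ with conditional probability at most
$$
(n+1)e^{-nd/v}\le T^{-1/3}(n+1)e^{-n\eta\delta^2}\le\frac{T^{-1/3}}{\eta\delta^2}.
$$
The last step uses $(n+1)x\le e^{nx}$ for $0<x\le1$. The expected number of trials in rounds $t_1,\dots,T$ is at most $\sum_{t\le T}(t/4)^{-2/3}\le8T^{1/3}$.

Let $Z'$ be one plus the number of counted trials with $n\ge n_1$. Then
$$
\mathbb E[Z']\le1+\frac1{2\delta^2}+\frac8{\eta\delta^2}\le\frac{100}{\varepsilon\delta^2}.\qquad∎
$$

## C Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* For $j\in S_i(m)$, inequality (4) gives $N_{i,j}(T)\le\sigma+Z_{i,j,m(i)}$. By (3) and Lemma 3, the limit superior is at most $(1+\varepsilon)/d_{i,j,m(i)}$. The algorithm does not depend on $\delta$, so we may let $\delta\to0$.

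From round $\sigma$ on, a pull outside $S_i(m)\cup\{m(i)\}$ is of type 1 or 2 in Appendix B. There are at most $5K+4$ such pulls per phase. With (3), this gives the $O(\log\log T)$ bound.

For the converse, fix $j\in S_i(m)$. Replace $\mu_{i,j}$ by a value $x\in(\mu_{i,m(i)},1)$ that differs from the other values of $p_i$. In the new market $m$ is unstable. Let $W$ be the fraction of the first $T$ rounds in which the matching is $m$, and write $\mathbb E'$ for expectation in the new market. Consistency gives $\mathbb E[W]\to1$ and $\mathbb E'[W]=o(T^{b-1})$ for every $b>0$.

By the chain rule and the data-processing inequality for relative entropy [Garivier et al., 2019],
$$
\mathbb E[N_{i,j}(T)]\,\mathrm{kl}(\mu_{i,j},x)\ge\mathrm{kl}(\mathbb E[W],\mathbb E'[W])\ge\mathbb E[W]\log\frac1{\mathbb E'[W]}-\log2 .
$$
Divide by $\log T$. Then let $T\to\infty$, $b\to0$ and $x\downarrow\mu_{i,m(i)}$, in that order. ∎

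This converse yields the lower bound on the order of regret used in Section 4.1, by the construction of Sankararaman et al. [2021]. Let $\Delta\le1/(2K)$, and let all arms rank $p_1,\dots,p_N$ in this order. Set $\mu_{N,N}=3/4$, and for $i<N$ set $\mu_{i,i}=1/2+\Delta$ and $\mu_{i,N}=1/2$. Choose each player's other values as distinct multiples of $\Delta$ in $(0,1/2-\Delta]$.

The unique stable matching is $m(i)=i$, and $N\in S_i(m)$ for every $i<N$. No round has negative regret for $p_N$, and it loses at least $1/4$ whenever $a_N$ accepts another player. So every consistent algorithm has
$$
\liminf_{T\to\infty}\frac{R_N(T)}{\log T}\ge\frac{N-1}{4\,\mathrm{kl}(1/2,1/2+\Delta)}=\Omega\Big(\frac{N-1}{\Delta^2}\Big).
$$
The term $K\log T/\Delta_*$ is already necessary for a single player [Lai and Robbins, 1985].

*Proof of Proposition 1.* Consider the run in which $p_2$ never leaves. In each stable round, $p_1$ pulls $a_2$ and is accepted. Let $V_s$ be the number of consecutive stable rounds starting at $s$ and ending by $T$.

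If $k$ of the first $T$ rounds are unstable, the stable rounds form at most $k+1$ runs. By the Cauchy–Schwarz inequality,
$$
\sum_{s=1}^TV_s\ge\frac{(T-k)^2}{2(k+1)}.
$$
The right side is convex in $k$. By Jensen's inequality, some $t_0\le T$ satisfies
$$
\mathbb E[V_{t_0}]\ge\frac{(T-g)^2}{2T(g+1)}\ge\frac T{8(g+1)}.
$$

Couple this run with the run in which $p_2$ leaves just before $t_0$, using the same randomness and rewards. By induction on the round, $p_1$ has the same observations in both runs, and pulls $a_2$, throughout the $V_{t_0}$ rounds starting at $t_0$. After the departure its stable partner is $a_1$. Each of these rounds therefore costs $1/2$, and no round has negative expected cost. Hence $R_1(T)\ge T/(16(g+1))$. ∎

## D Technical Lemmas

**Lemma 4 (Clocks).** *Let $u_i(t)=\Gamma\log\log c_i(t)$. On $[t_1-1,\infty)$ we have $t/4\le c_i(t)\le3t$, and the increments of $u_i$ and $u$ are within a factor $10$ of each other. Consequently:*

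1. *A phase with first round $t\ge t_1$ has span in $[1/10,10]$ and contains at least $t/(2\Gamma)$ rounds. The next phase starts by round $t^{1.01}$.*
2. *For $x\ge t_1$, each player starts at most $2\Gamma$ phases in the rounds of $[x,2x)$.*

*Proof.* We have $t_1-1\ge\max\{2t_0,10^4\}$. The bounds on $c_i$ follow from
$$
3+(t-t_0)/2\le c_i(t)\le3+2(t-1).
$$
They imply $0.84\le\log c_i(t)/\log t\le1.12$. The clock is Lipschitz, with derivative in $[1/2,2]$ almost everywhere. So almost everywhere
$$
\frac{u_i'(t)}{u'(t)}=\frac{c_i'(t)\,t\log t}{c_i(t)\log c_i(t)}\in\Big[\frac1{10},10\Big].
$$

A phase with first round $t$ is an interval $[y,z)$, with $t-1<y\le t$, over which $u_i$ increases by $1$. This gives its span. On this interval $u'\le\Gamma/(9t)$, so $z-y\ge0.9t/\Gamma$, which gives the number of rounds. Also $\log z\le e^{10/\Gamma}\log t$, so $\lceil z\rceil\le t^{1.01}$.

For the last claim, $u_i$ increases over $[x-1,2x]$ by at most $10\Gamma\log\big(\log(2x)/\log(x-1)\big)\le\Gamma$. ∎

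**Lemma 5 (Tempered Beta distribution).** *Let $n\ge1$, $w\in\{0,\dots,n\}$, $\hat\mu=w/n$ and $v\ge1$. The density $f$ of $\theta\sim\mathrm{Beta}(1+w/v,1+(n-w)/v)$ satisfies*
$$
e^{-n\,\mathrm{kl}(\hat\mu,x)/v}\le f(x)\le(n+1)\,e^{-n\,\mathrm{kl}(\hat\mu,x)/v}.
$$
*Moreover, for $\mu\in[0,1]$ and $\delta\in(0,1]$,*
$$
\mathbb P(\theta>\mu-\delta)\ge\begin{cases}\frac\delta4\,e^{-n\,\mathrm{kl}(\hat\mu,\mu)/v}&\text{if }\hat\mu<\mu,\\[2pt]\frac\delta4&\text{otherwise.}\end{cases}
$$

*Proof.* The density is proportional to $e^{-n\,\mathrm{kl}(\hat\mu,x)/v}$. The integral of this function over $[0,1]$ is at most $1$. It is at least
$$
\int_0^1e^{-n\,\mathrm{kl}(\hat\mu,x)}dx=\frac1{(n+1)\binom nw\hat\mu^w(1-\hat\mu)^{n-w}}\ge\frac1{n+1}.
$$
This proves the bounds on $f$.

The second claim is trivial if $\mu\le\delta$, so assume $\mu>\delta$. If $\hat\mu\le\mu-\delta/2$, integrate the lower bound on $f$ over $[\mu-\delta/2,\mu]$, where $\mathrm{kl}(\hat\mu,x)\le\mathrm{kl}(\hat\mu,\mu)$. Otherwise $f$ is nondecreasing on $[0,\mu-\delta/2]$, so
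$$
\mathbb P(\theta>\mu-\delta)\ge\tfrac\delta2f(\mu-\delta)\ge\tfrac\delta2\,\mathbb P(\theta\le\mu-\delta).
$$
This gives $\mathbb P(\theta>\mu-\delta)\ge\delta/3$. ∎

**Lemma 6 (Standard inequalities of Pinsker, Chernoff and Hoeffding).** *For $x,y\in[0,1]$, $\mathrm{kl}(x,y)\ge2(x-y)^2$. If $\hat\mu_n$ is the mean of $n$ i.i.d. $\mathrm{Bernoulli}(\mu)$ variables, then for $z>0$,*
$$
\mathbb P\big(\hat\mu_n<\mu,\ n\,\mathrm{kl}(\hat\mu_n,\mu)>z\big)\le e^{-z},
$$
*and each of $\mathbb P(\hat\mu_n\ge\mu+z)$ and $\mathbb P(\hat\mu_n\le\mu-z)$ is at most $e^{-2nz^2}$. A sum of independent Bernoulli variables with total mean at least $x$ is below $x/2$ with probability at most $e^{-x/8}$.*
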